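# The price of ignoring groups in model-free variable selection

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For data from $K$ populations, selection methods that use the group labels have been seen to beat methods that pool the data. We study how much of this advantage is out of reach of every pooled method. Each population has an unknown smooth regression function and an unknown error distribution, and each active predictor contributes a variance of at least $\delta$. In high dimensions, order $\delta^{-1}\log p$ labelled observations are necessary and sufficient. Without labels the active set is still identifiable, but $\delta^{-1}$ is raised to a power that grows quadratically in $K$. Apart from an explicit smoothness term, this power lies between $\lfloor (K+1)^2/4\rfloor$ and $K(K-1)/2+1$. It is exactly 2 for two populations and 4 for three. It is exactly $K$ when the populations share one error distribution.

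**KEYWORDS** Variable selection; partial central subspace; mixture of regressions; minimax rate

## 1. Introduction

High-dimensional data are often assembled from several populations, in which the same predictors act on the response in different ways. Let $Y$ be a scalar response, $\mathbf X=(X_1,\dots,X_p)^{\mathrm T}$ the predictors, and $W\in\{1,\dots,K\}$ the group label. Model-free variable selection for such data seeks the smallest index set $\mathcal A$ with

$$Y\perp\!\!\!\perp \mathbf X_{\mathcal A^c}\mid(\mathbf X_{\mathcal A},W).\tag{1}$$

For one population, Yu, Dong, and Zhu (2016) introduced trace pursuit, a stepwise method built on sliced inverse regression (SIR; Li 1991) and its relatives. Huo, Wen, and Yu (2018) adapted it to (1) through the partial central subspace of Chiaromonte, Cook, and Li (2002). In their simulations, the version that used $W$ often found predictors that the pooled version missed in every run.

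Such comparisons leave a basic question open. The pooled method may fail because it is poorly chosen, or because the information has been lost. The answer determines what labels are worth, and what can be done when they were never recorded.

Pooled data follow a mixture of regressions. For a symmetric mixture of two sparse linear regressions, Fan, Liu, Wang, and Yang (2018) showed that the sample size for detection is quadratic in the inverse signal variance. For $K$-component location mixtures with a known kernel, the minimax estimation rate is $n^{-1/(4K-2)}$ (Heinrich and Kahn 2018; Wu and Yang 2020), so the sample size exponent is linear in $K$. With unknown error distributions, Hunter and Young (2012), Kitamura and Laage (2018) and Aragam and Yang (2023) obtained identifiability or consistency under further conditions, such as linear, non-parallel or separated regression functions. To our knowledge, no selection rate is known when both the regression functions and the error distributions are unspecified.

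In this paper we obtain such rates with no separation condition. For regression functions of smoothness $\beta$, in the high-dimensional regime, deleting the labels changes the required sample size from

$$\frac{\log p}{\delta}\qquad\text{to}\qquad\frac{\log p}{\delta^{\,\nu+1/(2\beta)}}.$$

If the error distribution is unknown but common to all groups, then $\nu=K$. If each group has its own, our lower and upper bounds have $\nu$ equal to

$$m_K=\Big\lfloor\frac{(K+1)^2}{4}\Big\rfloor\qquad\text{and}\qquad M_K=\frac{K(K-1)}2+1,$$

respectively. These agree for $K=2,3$ and are always within a factor of two. The lower bounds hold even for models that are easy for SIR when the labels are present.

Section 2 sets up the model and records the rate with labels. Section 3 contains the main results, Section 4 illustrates them, and Section 5 discusses what remains open. Proofs are in the Appendix.

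## 2. Variable selection with known groups

As in the simulations of Huo et al. (2018), the errors are additive and the label is independent of the predictors:

$$Y=f_W(\mathbf X)+\epsilon_W,\qquad W,\ \mathbf X,\ \epsilon_1,\dots,\epsilon_K\ \text{independent}.\tag{2}$$

We take $\mathbf X\in[0,1]^p$ and write $\pi_w=\Pr(W=w)$. For a scalar or vector function $g$, measure the contribution of the $j$th coordinate by

$$D_j(g)=\int_{[0,1]^p}\Big|g(\mathbf x)-\int_0^1g(\mathbf x)\,dx_j\Big|^2d\mathbf x .$$

The Hölder ball $\mathcal H(\beta,B)$ consists of the functions whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $B$, those of the top order being Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $B$.

Fix $K\ge2$, $s\ge1$, $\beta,B>0$, $\pi_0\in(0,1/K]$ and $\kappa\in(0,1]$. Positive constants $c,C$ depend only on these quantities. Throughout, $p\ge\max(16,2s)$ and $0<\delta\le1$.

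**Condition 2.1:**

(a) *$\pi_w\ge\pi_0$, $\mathrm E|\epsilon_w|\le B$ and $f_w\in\mathcal H(\beta,B)$ for every $w$.*

(b) *The set $\mathcal A$ of coordinates on which some $f_w$ depends has at most $s$ elements.*

(c) *Any $2s$ coordinates of $\mathbf X$ have a joint density that is at least $\kappa$ on the unit cube.*

(d) *$\sum_w\pi_wD_j(f_w)\ge\delta$ for every $j\in\mathcal A$.*

Then $\mathcal A$ is the set of smallest size satisfying (1). Let $\mathcal P(\delta)$ be the class of models (2) satisfying Condition 2.1. Let $\mathcal P_0(\delta)$ be the subclass in which $\epsilon_1,\dots,\epsilon_K$ have the same distribution. In both classes the weights, regression functions, predictor distribution and error distributions are unknown.

The next condition singles out models that are favourable to SIR.

**Condition 2.2:** *$\mathbf X$ is uniform on $[0,1]^p$, and $\sum_w\pi_w\mathrm{Cov}^2\{X_j,I(Y>0)\mid W=w\}\ge\delta$ for every $j\in\mathcal A$.*

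With the slices $\{Y\le0\}$ and $\{Y>0\}$, adding an omitted active predictor to any working set then raises the multi-population SIR trace by at least $48\delta$. This is the signal requirement in Condition 3.1 of Huo et al. (2018).

**Proposition 2.1:** *From $n$ independent copies of $(\mathbf X,Y,W)$, the set $\mathcal A$ can be recovered with probability at least $1-1/p$, uniformly over $\mathcal P(\delta)$, if $n\ge C\delta^{-1}(\log p+\delta^{-s/(2\beta)})$. Under Condition 2.2, $n\ge C\delta^{-1}\log p$ suffices.*

Rates of this type are familiar for one population (see Comminges and Dalalyan 2012). We use them only as a benchmark.

## 3. Variable selection without the group labels

### 3.1. The pooled signal

Suppose that only $(\mathbf X,Y)$ is observed. Like Zhu and Zeng (2006), we replace slices of the response by Fourier transforms. Put $t=1/(4BM_K)$ and

$$\Psi(Y)=(e^{iktY})_{k=1}^{M_K},\qquad H(\mathbf x)=\mathrm E\{\Psi(Y)\mid\mathbf X=\mathbf x\}.$$

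Then $H=\Phi(f_1,\dots,f_K)$, where

$$\Phi_k(\mathbf v)=\sum_{w=1}^Kc_{kw}e^{iktv_w},\qquad c_{kw}=\pi_w\mathrm Ee^{ikt\epsilon_w}.$$

Since $kt\,\mathrm E|v+\epsilon_w|\le1/2$ for $|v|\le B$, we have

$$|c_{kw}|\le1,\qquad\mathrm{Re}(c_{kw}e^{iktv})\ge\pi_0/2\quad\text{for all }|v|\le B.\tag{3}$$

The central step is to bound how far the group locations can move while $\Phi$ stays almost constant.

**Proposition 3.1:** *Let $\nu=M_K$, or $\nu=K$ if the errors have a common distribution. There is an integer $C_0$, depending only on $K,B,\pi_0$, with the following property. For every $\eta>0$ and all complex $b_k$ with $|b_k|\le1$, each coordinate projection of*

$$S_\eta=\{\mathbf v\in[-B,B]^K:\ \max_k|\Phi_k(\mathbf v)-b_k|\le\eta\}$$

*is covered by $C_0$ intervals of length $C_0\eta^{1/\nu}$.*

The bound is uniform over error distributions and allows the locations to be arbitrarily close. Its proof counts the degree of a Wronskian, an idea used for vanishing sums in function fields by Voloch (1985) and Brownawell and Masser (1986). Exact identities among sums of shifted functions also arise in web geometry (Marín, Pereira, and Pirio 2006). Here the identities are approximate, and the Wronskian can be arbitrarily small when groups move almost in parallel. We handle such groups together, using the positivity in (3).

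**Theorem 3.1:** *Assume Condition 2.1(a), and let $\nu$ be as in Proposition 3.1. There is $c_0>0$, depending only on $K,\beta,B,\pi_0$, such that for every $j$,*

$$D_j(H)\ \ge\ c_0\Big\{\sum_w\pi_wD_j(f_w)\Big\}^{\nu+1/(2\beta)}.\tag{4}$$

Thus pooling never erases an active predictor. More generally, letting $\eta\to0$ in Proposition 3.1 shows that $\Phi$ has finite level sets. Hence all the $f_w$ are constant along any segment on which $H$ is constant. When $\mathbf X$ has a positive density on the cube, it follows that the central subspace and the partial central subspace coincide.

### 3.2. The selection procedure

Let $\gamma=c_0\delta^{\nu+1/(2\beta)}$.

*Pooled selection*

(1) For each index set $\mathcal F$ of size $s$, take a smallest $(\kappa\gamma/30)^{1/2}$-net, in the supremum norm, of the possible functions $H$ that depend only on $\mathbf x_{\mathcal F}$. Let $\mathcal N$ be the union of these nets.

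(2) Let $\hat H$ minimise $\sum_{i=1}^n|\Psi(Y_i)-g(\mathbf X_i)|^2$ over $g\in\mathcal N$.

(3) Report $\hat{\mathcal A}=\{j:D_j(\hat H)>\gamma/4\}$.

**Theorem 3.2:** *Take $\nu=M_K$ for the class $\mathcal P(\delta)$ and $\nu=K$ for $\mathcal P_0(\delta)$. If*

$$n\ge C\gamma^{-1}\big(\log p+\gamma^{-s/(2\beta)}\big),$$

*then $\Pr(\hat{\mathcal A}=\mathcal A)\ge1-1/p$ throughout the class.*

### 3.3. The lower bounds

To hide a predictor, we divide the populations into two sets. The first $L$ move by an amount $a$, in such a way that their mixture depends on the motion only through one number $\xi$ of order $a^L$. Each of the other $J$ populations moves much less, and its error density is chosen to cancel one more power of $\xi$. What remains has order $a^{L(J+1)}$.

**Proposition 3.2:** *Let $K=L+J$ with $L\ge2$ and $J\ge0$, and put $\nu=L(J+1)$. Let $q$ be the centred logistic density with $\int|y|q(y)\,dy=B/4$. For all small $a>0$, there are densities $q_w$ and smooth functions $v_w(u)$, $u\in\mathbb R$, with the following properties.*

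(i) *$q/2\le q_w\le3q/2$ and $|q_w'|\le Cq$ for all $w$, and $q_w=q$ for $w\le L$.*

(ii) *Each $v_w$ and its derivatives up to order $\lceil\beta\rceil$ are bounded by $Ca$. For $w\le L$, the difference $v_w(u)-a\cos(u+2\pi w/L)$ is a function of $\cos Lu$.*

(iii) *The mixture $r(y\mid u)=K^{-1}\sum_wq_w\{y-v_w(u)\}$ depends on $u$ only through $\cos Lu$. For all $y,u,u'$,*

$$r(y\mid u)\ge cq(y),\qquad|r(y\mid u)-r(y\mid u')|\le Ca^{\nu}q(y).$$

The choice $J=0$ gives a common error distribution and $\nu=K$. The choice $L=\lceil(K+1)/2\rceil$ gives $\nu=m_K$.

**Theorem 3.3:** *Take $\nu=m_K$ for the class $\mathcal P(\delta)$ and $\nu=K$ for $\mathcal P_0(\delta)$, and let $\delta\le c$. Suppose that $n$ unlabelled and $n_1$ labelled observations are available, and that either*

(i) $n\,\delta^{\nu+1/(2\beta)}+n_1\delta\le c\log p$, *or*

(ii) $n_1=0$ *and* $n\le c\,\delta^{-\nu-s/(4\beta)}$.

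*Then every selector fails with probability greater than $1/4$ for some model in the class that also satisfies Condition 2.2.*

Part (ii) exhibits a second cost of pooling. Under Condition 2.2 the labelled rate $\delta^{-1}\log p$ has no curse of dimensionality, whereas the exponent of the pooled rate grows with $s$.

Let $\delta_n$ be the infimum of those $\delta$ for which some selector based on $n$ observations has error probability at most $1/4$ throughout the class.

**Corollary 3.1:** *Suppose that $\log p\ge n^{s/(2\beta+s)}$ and $\log p/n\to0$. With labels, $\delta_n\asymp\log p/n$ for both classes. Without labels,*

$$\delta_n\asymp\Big(\frac{\log p}{n}\Big)^{\frac1{K+1/(2\beta)}}\qquad\text{for }\mathcal P_0,$$

$$c\Big(\frac{\log p}{n}\Big)^{\frac1{m_K+1/(2\beta)}}\le\delta_n\le C\Big(\frac{\log p}{n}\Big)^{\frac1{M_K+1/(2\beta)}}\qquad\text{for }\mathcal P.$$

The first assumption says that the cost $\log p/n$ of the search dominates the usual nonparametric rate $n^{-2\beta/(2\beta+s)}$. In the parametrisation $\delta=n^{-\theta}$, $\log p=n^{\theta_1}$ of Huo et al. (2018), it reads $\theta_1\ge s/(2\beta+s)$. Deleting the labels then moves the boundary of consistent selection from $\theta+\theta_1=1$ to

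$$\{2+1/(2\beta)\}\theta+\theta_1=1\quad(K=2),\qquad\{4+1/(2\beta)\}\theta+\theta_1=1\quad(K=3).$$

## 4. Examples

Three models show the mechanisms by direct calculation. In each, the groups are equally likely, $q$ is the standard logistic density, $a$ is small, and $x=a(X_1-1/2)$.

*Model* **I.** Let $K=2$, $f_1=x$ and $f_2=-x$, with both error densities equal to $q$. The pooled density is $q+x^2q''/2+O(x^4q)$. The information per observation falls from order $a^2$ with labels to order $a^4$ without them.

*Model* **II.** Let $K=3$ and

$$f_1=x-x^2,\qquad f_2=-x-x^2,\qquad f_3=2x^2,$$

with error densities $q$, $q$ and $q+q'/2$. The first two groups change the sum of the densities by $x^2(2q'+q'')+O(x^4q)$. The third changes it by $-x^2(2q'+q'')+O(x^4q)$. The pooled information is therefore $O(a^8)$, the fourth power of the labelled information.

*Model* **III.** Let $K=2$ and $f_1=-f_2=a\,\mathrm{sign}(x)$, with both error densities equal to $q$. The pooled response is independent of $X_1$, so continuity cannot be dropped from Theorem 3.1. If the jump is smoothed over a width of order $a^{1/\beta}$, only observations in that strip reveal the predictor. This is the source of the term $1/(2\beta)$.

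**Table 1.** The exponent $\nu$ in the pooled sample size $\delta^{-\nu-1/(2\beta)}\log p$.

| $K$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Common error distribution | 2 | 3 | 4 | 5 | 6 | 7 |
| Group-specific errors, lower bound | 2 | 4 | 6 | 9 | 12 | 16 |
| Group-specific errors, upper bound | 2 | 4 | 7 | 11 | 16 | 22 |

## 5. Conclusion and discussion

In model (2) with Hölder regression functions, pooled data identify the active set. In the worst case, however, no pooled method comes close to the sample size attained with labels. The exponent of $1/\delta$ grows linearly in $K$ under a common error distribution, and quadratically when each group has its own.

For $K\ge4$ with group-specific errors, we have determined this exponent only within a factor of two. We conjecture that $m_K$ is the correct value. The exact rate when $\log p<n^{s/(2\beta+s)}$ also remains open, as does the case in which $W$ depends on $\mathbf X$. Finally, our pooled selector uses exhaustive search. It shows what the data permit, and fast algorithms may pay a further price.

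## Appendix

**Proof of Proposition 3.1:** Put $y_w=\sin(tv_w)$. Since $tB\le1/8$, this change of variable and its inverse are analytic and Lipschitz, and $|y_w|\le1/8$.

***Common error distribution.*** We use the classical method of counting sign changes (Karlin and Studden 1966). Split $S_\eta$ into $K!$ parts according to the ordering of the coordinates. Take $\mathbf v,\mathbf v'$ in one part, and relabel so that $y_w$ and $y_w'$ are both nondecreasing in $w$.

The common characteristic function has modulus at least $1/2$ at each $kt$. Also $M_K\ge K$, and $\sin^l(tv)$ is a trigonometric polynomial of degree $l$. Therefore

$$\Big|\sum_w\pi_w\{(y_w')^l-y_w^l\}\Big|\le C\eta,\qquad1\le l\le K.\tag{A1}$$

Let $I_w$ be the interval between $y_w$ and $y_w'$, and $\sigma_w$ the sign of $y_w'-y_w$. Ignore indices with $\sigma_w=0$. Both endpoints of $I_w$ are nondecreasing in $w$. If $w<w'$ and $\sigma_w\ne\sigma_{w'}$, then $I_w$ lies to the left of $I_{w'}$.

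Place one root between each pair of consecutive runs of equal signs. This gives a polynomial $P$ of degree at most $K-1$, with leading coefficient $\pm1$ and roots in $[-1,1]$, such that $\sigma_wP\ge0$ on $I_w$. Applying (A1) to an antiderivative of $P$ gives

$$C\eta\ge\sum_w\pi_w\int_{I_w}|P|\ge c\max_w|I_w|^K.$$

So each part has diameter at most $C\eta^{1/K}$.

***General case.*** Write $M=M_K$. We use two standard facts.

- Semialgebraic sets are closed under first-order definitions. In a semialgebraic family of sets, the number of connected components is bounded, and a point can be chosen semialgebraically from each nonempty member. A semialgebraic function of one variable has a limit in $[-\infty,\infty]$ at $0+$ (van den Dries 1998).
- If $F(u,\eta)$ is bounded and semialgebraic on $(0,1)\times(0,\eta_0)$, there is an integer $N\ge1$ such that, for all but finitely many $u_0$, the function $F(u,\tau^N)$, $\tau>0$, extends analytically to a neighbourhood of $(u_0,0)$. This is Puiseux's theorem with a parameter (Pawłucki 1984).

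*Step 1: reduction to an analytic family.* Let $(c_{kw})$ range over all arrays satisfying (3). Since $e^{itv_w}=(1-y_w^2)^{1/2}+iy_w$, the sets $S_\eta$, written in the variables $y_w$, form a semialgebraic family indexed by $(c,b,\eta)$. Their coordinate projections have boundedly many components. Let $\omega(\eta)$ be the supremum of the lengths of these components, over $c$, $b$ and the coordinate. It suffices to prove $\omega(\eta)=O(\eta^{1/M})$ as $\eta\to0$.

Suppose this fails. As $\omega$ is semialgebraic, $\omega(\eta)/\eta^{1/M}\to\infty$. For small $\eta$, choose semialgebraically $c(\eta)$, $b(\eta)$ and points $\mathbf y(u,\eta)\in S_\eta$, $0<u<1$, such that one fixed coordinate is affine in $u$ with slope $\omega(\eta)/2$. After substituting $\eta=\tau^N$, all these functions, and the corresponding $v_w$, are analytic near some $(u_0,0)$.

Write $\partial=\partial/\partial u$ and $g_w=\partial v_w$. Let $\operatorname{ord}$ denote the order of vanishing in $\tau$, and put $\alpha=\min_w\operatorname{ord}g_w$. Then

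$$0\le\alpha\le\operatorname{ord}\omega(\tau^N)<N/M.\tag{A2}$$

Let $\mathbb M$ be the field of meromorphic germs at $u_0$, and $\mathbb F=\mathbb M((\tau))$ the field of formal Laurent series over it. For the rest of this proof, $|x|=e^{-\operatorname{ord}x}$ for $x\in\mathbb F$. This absolute value is ultrametric, and $|\partial x|\le|x|$. Put $a=e^{-\alpha}\le1$, $z_k=ikt$ and $d_{kw}=c_{kw}e^{z_kv_w}$.

By the definition of $S_\eta$, the function $\sum_wd_{kw}-b_k$ is divisible by $\tau^N$. Hence

$$\partial d_{kw}=z_kg_wd_{kw},\qquad\Big|\partial^l\sum_wd_{kw}\Big|\le e^{-N}\quad(l\ge1).\tag{A3}$$

By (3), the sum of the $d_{kw}$ over any nonempty set $U$ of groups is nonzero at $(u_0,0)$. Thus

$$\Big|\sum_{w\in U}d_{kw}\Big|=1.\tag{A4}$$

Discard the groups with $g_w=0$, and merge groups with identical $g_w$ by adding their $d_{kw}$. This preserves (A3) and (A4). We may therefore assume that $g_1,\dots,g_m$ are distinct and nonzero, with $1\le m\le K$ and $|g_1|=a$. From now on let

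$$U=\{w:|g_w-g_1|<a\}.$$

*Step 2: a differential operator that isolates $U$.* Let $z$ be an indeterminate with $\partial z=0$, and put $g_0=0$. Introduce symbols $E_0,\dots,E_m$, which play the role of $e^{zv_w}$, with the rule

$$\partial(xE_w)=(\partial x+zg_wx)E_w,\qquad x\in\mathbb F(z).$$

Then $\partial^lE_w=Q_{lw}E_w$. For $l,w\ge1$, the polynomial $Q_{lw}\in\mathbb F[z]$ is divisible by $z$ and has leading term $g_w^lz^l$. By Vandermonde's formula, $\Delta=\det(Q_{lw})_{1\le l,w\le m}$ has degree exactly $m(m+1)/2$. It is divisible by $z^m$. By Cramer's rule, the system

$$\sum_{l=1}^mR_lQ_{lw}=I(w\in U),\qquad1\le w\le m,\tag{A5}$$

has the unique solution $R_l=\Delta_l/\Delta$, where $\Delta_l\in\mathbb F[z]$ is divisible by $z^{m-1}$.

For $\rho>0$, define the Gauss norm $|\sum_ix_iz^i|_\rho=\max_i|x_i|\rho^i$. It is multiplicative, so it extends to $\mathbb F(z)$, where $|\partial x|_\rho\le|x|_\rho$ by the quotient rule. We claim that

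$$|R_l|_\rho\le1\qquad\text{for }\rho>1/a.\tag{A6}$$

The argument is in the spirit of the slope decomposition of differential operators (Kedlaya 2010). Fix such a $\rho$. Put $\Lambda=z\tau^\alpha$ and $\mathsf d=\Lambda^{-1}\partial$, so that $\partial\Lambda=0$ and $|\Lambda|_\rho>1$. Let $\mathcal O=\{x:|x|_\rho\le1\}$, with maximal ideal $\mathfrak m=\{x:|x|_\rho<1\}$. For $x\in\mathcal O$ we have $\mathsf dx-x\mathsf d=(\partial x)/\Lambda\in\mathfrak m$. Reduction modulo $\mathfrak m$ is therefore a homomorphism from the operator ring $\mathcal O[\mathsf d]$ to the commutative polynomial ring $(\mathcal O/\mathfrak m)[X]$. Let $\bar g_w$ be the residue of $g_w\tau^{-\alpha}$.

For each $V\subseteq\{0,\dots,m\}$, we build a monic operator $\mathcal L_V\in\mathcal O[\mathsf d]$ of order $|V|$ that annihilates every $E_w$, $w\in V$. Start with $\mathcal L=1$. To add an index $w$, write $\mathcal LE_w=xE_w$ and replace $\mathcal L$ by

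$$\Lambda^{-1}\{\partial-zg_w-(\partial x)/x\}\,\mathcal L,$$

omitting the last term if $x=0$. Since $|(\partial x)/x|_\rho\le1$, the reduction of $\mathcal L_V$ is $\prod_{w\in V}(X-\bar g_w)$.

Let $U'=\{0,\dots,m\}\setminus U$, which contains $0$. We have $\bar g_w=\bar g_1$ exactly when $w\in U$, so $\mathcal L_U$ and $\mathcal L_{U'}$ have coprime reductions. Consider the map

$$(\mathcal B,\mathcal B')\mapsto\mathcal B\mathcal L_U+\mathcal B'\mathcal L_{U'}$$

from pairs of operators of orders less than $|U'|$ and $|U|$, respectively, to operators of order at most $m$. It is a linear map between free left $\mathcal O$-modules of rank $m+1$. Its reduction is the Sylvester map of two coprime polynomials, so its determinant is a unit. Hence $\mathcal B\mathcal L_U+\mathcal B'\mathcal L_{U'}=1$ for some such pair.

The operator $\mathcal R=\mathcal B'\mathcal L_{U'}\in\mathcal O[\mathsf d]$ fixes $E_w$ for $w\in U$ and annihilates $E_w$ for $w\in U'$. Because it annihilates $E_0$, it has no constant term. Uniqueness in (A5) gives $\mathcal R=\sum_lR_l\partial^l$. Thus $|R_l|_\rho\le|\Lambda|_\rho^{-l}\le1$, proving (A6).

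*Step 3: evaluation at a fixed frequency.* Letting $\rho\downarrow1/a$ in (A6) gives $|\Delta_l|_{1/a}\le|\Delta|_{1/a}$. By the divisibility of $\Delta_l$ and the degree of $\Delta$,

$$|\Delta_l|_1\le a^{m-1}|\Delta_l|_{1/a}\le a^{m-1}|\Delta|_{1/a}\le a^{m-1-m(m+1)/2}|\Delta|_1\le a^{-M}|\Delta|_1.$$

The coefficient of the lowest power of $\tau$ in $\Delta$ is a nonzero polynomial in $\mathbb M[z]$. It has at most $m(m+1)/2-m\le M-1$ nonzero roots. So $|\Delta(z_k)|=|\Delta|_1$ for some $k\le M$, and for this $k$ we have $|R_l(z_k)|\le a^{-M}$ for all $l$.

Since $\partial^ld_{kw}=Q_{lw}(z_k)d_{kw}$, equations (A3)–(A5) give

$$1=\Big|\sum_{w\in U}d_{kw}\Big|=\Big|\sum_{l=1}^mR_l(z_k)\,\partial^l\sum_wd_{kw}\Big|\le e^{M\alpha-N}.$$

This contradicts (A2). ■

**Proof of Theorem 3.1:** Fix $w$ and all coordinates except $x_j$. Let $g$ be $f_w$ as a function of $x_j$, and let $\omega\le2B$ be the length of its range. We may assume $\omega>0$.

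Apply Proposition 3.1 with $b=\int H\,dx_j$ and $\eta=\{\omega/(2C_0^2)\}^\nu$. The intervals covering the $w$th projection have total length at most $\omega/2$. Hence the range of $g$ contains an open interval $I$, of length $\omega/\{2(C_0+1)\}$, that misses all of them. Whenever $g(x_j)\in I$, we have $|H-b|>\eta$.

The continuous function $g$ crosses $I$, and the crossing occupies an interval of length at least $c\omega^{1/\beta}$. For $\beta\le1$ this follows from the Hölder condition. For $\beta>1$, apply Markov's polynomial inequality to a Taylor polynomial of $g$ on an interval of length $\ell=\{\omega/(2B)\}^{1/\beta}$. This gives $\|g'\|_\infty\le C(\omega+B\ell^\beta)/\ell\le C\omega^{1-1/\beta}$, and the claim follows. Consequently,

$$\int_0^1|H-b|^2dx_j\ge c\,\omega^{2\nu+1/\beta}\ge c\Big\{\int_0^1\Big(g-\int_0^1g\Big)^2\Big\}^{\nu+1/(2\beta)}.$$

Integrating over the other coordinates and using Jensen's inequality gives $D_j(H)\ge cD_j(f_w)^{\nu+1/(2\beta)}$. Now choose $w$ to maximise $D_j(f_w)$. ■

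**Proof of Theorem 3.2:** The real and imaginary parts of the coordinates of $H$ lie in $\mathcal H(\beta,C)$. A Hölder ball in $s$ variables has $\varepsilon$-entropy at most $C\varepsilon^{-s/\beta}$ in the supremum norm (Kolmogorov and Tikhomirov 1961). Hence $\log|\mathcal N|\le s\log p+C\gamma^{-s/(2\beta)}$.

For $g\in\mathcal N$, the variable $|\Psi(Y)-g(\mathbf X)|^2-|\Psi(Y)-H(\mathbf X)|^2$ is bounded by $C$. Its mean is $\mathcal E(g)=\mathrm E|g(\mathbf X)-H(\mathbf X)|^2$, and its variance is at most $C\mathcal E(g)$. By Bernstein's inequality and a union bound, with probability at least $1-1/p$, all these sample means are within $\mathcal E(g)/2+C\log(p|\mathcal N|)/n$ of $\mathcal E(g)$. Comparing $\hat H$ with the point of the net nearest to $H$ gives

$$\mathcal E(\hat H)\le\kappa\gamma/10+C\log(p|\mathcal N|)/n\le\kappa\gamma/5.$$

The difference $\hat H-H$ depends on at most $2s$ coordinates, so Condition 2.1(c) yields $\int|\hat H-H|^2\le\gamma/5$. The functional $D_j^{1/2}$ is a seminorm dominated by the $L^2$ norm. By (4), $D_j(H)\ge\gamma$ for $j\in\mathcal A$, while $D_j(H)=0$ otherwise. Thus $\hat{\mathcal A}=\mathcal A$. ■

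**Proof of Proposition 2.1:** Replace $\Psi$ by $\{I(W=w)e^{itY}\}_{w\le K}$, whose regression function is $H=(c_{1w}e^{itf_w})_{w\le K}$. Note that $D_j$ is half the mean squared change under independent resampling of $x_j$. Since $|c_{1w}|\ge\pi_0/2$ and $v\mapsto e^{itv}$ is bi-Lipschitz on $[-B,B]$, we get $D_j(H)\ge c\delta$ for $j\in\mathcal A$. The preceding proof applies with $\gamma=c\delta$.

Under Condition 2.2, the mean of $(X_j-1/2)I(Y>0,W=w)$ is zero for $j\notin\mathcal A$. For $j\in\mathcal A$, it has modulus at least $\pi_0\delta^{1/2}$ for some $w$. Threshold the sample means at $\pi_0\delta^{1/2}/2$, and apply Hoeffding's inequality with a union bound. ■

**Proof of Proposition 3.2:** The logistic density satisfies $|q^{(l)}|\le C_lq$ for every $l$, and $q(y+v)\asymp q(y)$ for $|v|\le1$. Put

$$\xi=a^L\cos Lu,\qquad x_w=a\cos(u+2\pi w/L),\quad1\le w\le L.$$

The $x_w$ are the roots of $a^L\mathrm{Ch}_L(x/a)-\xi$, where $\mathrm{Ch}_L$ is the Chebyshev polynomial. Such roots are a standard device for matching moments; see, for example, Kong and Valiant (2017). By Newton's identities, $\sum_wx_w^l$ is a polynomial in $(a,\xi)$. It vanishes for $l=1$, and is a constant multiple of $a^l$ at $\xi=0$.

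For positive constants $\lambda_1,\dots,\lambda_J$ to be chosen, define

$$v_w=x_w-\frac1L\sum_{m=1}^J\lambda_m\xi^m\quad(w\le L),\qquad v_{L+m}=\lambda_m\xi^m\quad(1\le m\le J).$$

Then (ii) holds. Let $T(x)=\sum_{l<\nu}x^l/l!$. For real polynomials $P_m$, also to be chosen, consider the polynomial

$$\Theta(z,\xi)=\sum_{w=1}^LT(zv_w)+\sum_{m=1}^JP_m(z)\,T(z\lambda_m\xi^m).$$

Let $G(z)$ be the value of $L^{-1}\sum_{w\le L}T'(zx_w)$ at $\xi=0$. Then $G(0)=1$, and the other coefficients of $G$ are $O(a)$. For $1\le m\le J$, the coefficient of $\xi^m$ in $\Theta$ has the form

$$\lambda_mz\{P_m(z)-G(z)\}+z^2V_m(z),\tag{A7}$$

where $V_m$ depends polynomially on $a$, $\lambda_1,\dots,\lambda_{m-1}$ and $P_1,\dots,P_{m-1}$.

To see this, note that $\lambda_m$ always occurs multiplied by $\xi^m$. It therefore enters this coefficient only linearly, through the displayed term, and no later $\lambda_{m'}$ enters. The first sum in $\Theta$ equals $L-z\sum_{m'}\lambda_{m'}\xi^{m'}$ modulo $z^2$. An earlier term of the second sum contributes to $\xi^m$ only through a power of degree at least two in $T$. Hence the remainder is divisible by $z^2$.

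Successively set $P_m=G-zV_m/\lambda_m$, so that (A7) vanishes and $P_m(0)=1$. The degrees are bounded in terms of $K$. Choose $\lambda_1,\dots,\lambda_J$ successively large, independently of $a\le1$, and then take $a$ small. The coefficients of each $P_m-1$ can thus be made so small that

$$q_{L+m}=P_m(-\partial_y)q$$

lies between $q/2$ and $3q/2$. It integrates to $P_m(0)=1$. With $q_w=q$ for $w\le L$, this proves (i).

The multiset $\{v_1,\dots,v_L\}$ and the remaining $v_w$ are determined by $\xi$, so $r(y\mid u)$ is too. The bound $r\ge cq$ follows from (i). Taylor's theorem gives

$$Kr(y\mid u)=\Theta(-\partial_y,\xi)q(y)+O\{a^\nu q(y)\}.$$

By construction, $\Theta(z,\xi)-\Theta(z,0)$ is divisible by $\xi^{J+1}$, and $|\xi|^{J+1}\le a^\nu$. This proves (iii). ■

**Proof of Theorem 3.3:** Use Proposition 3.2 with the choice of $L$ that gives the stated $\nu$. Let $\mathbf X$ be uniform, let $\pi_w=1/K$, and let $\epsilon_w$ have density $q_w$. Take

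$$f_w(\mathbf x)=v_w\{u(\mathbf x)\},$$

where the derivatives of $u$ of order $l\le\lceil\beta\rceil$ will be bounded by $Ch^{-l}$. Then $f_w$ has Hölder norm at most $Cah^{-\beta}$. This is at most $B$ for $h=C_1a^{1/\beta}$ with $C_1$ large.

To verify the signal conditions, it suffices to show that

$$|\mathrm{Cov}\{X_j,f_L(\mathbf X)\}|\ge ca,\qquad j\in\mathcal A.\tag{A8}$$

Indeed, $D_j(f_L)\ge12\,\mathrm{Cov}^2(X_j,f_L)$, and

$$\mathrm{Cov}\{X_j,I(Y>0)\mid W=L\}=q(0)\,\mathrm{Cov}(X_j,f_L)+O(a^2).$$

So Conditions 2.1(d) and 2.2 follow on taking $a=C_2\delta^{1/2}$, with $C_2$ large and $\delta$ small.

(i) Let $\psi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $j=1,\dots,p$, let $\mathbb P_j$ be the model with

$$u(\mathbf x)=(2\pi/L)\,\psi\{(x_j-1/2)/h\}.$$

Let $\mathbb P_0$ be the model with $u\equiv0$. Under $\mathbb P_j$, the function $f_L$ is constant on each side of the strip $1/2<x_j<1/2+h$. The two values differ by $a\{1-\cos(2\pi/L)\}$. Thus $\mathcal A=\{j\}$, and (A8) holds for small $h$.

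Outside the strip $\cos Lu=1$, so the pooled conditional densities under $\mathbb P_j$ and $\mathbb P_0$ agree there. By Proposition 3.2(iii), their chi-squared divergence for one unlabelled observation is at most $Cha^{2\nu}$. By parts (i) and (ii), it is at most $Ca^2$ for one labelled observation. The Kullback–Leibler divergence for the whole sample is therefore at most

$$C(nha^{2\nu}+n_1a^2)\le C\big(n\delta^{\nu+1/(2\beta)}+n_1\delta\big)\le\tfrac14\log p.$$

Fano's inequality bounds the average error probability over $\mathbb P_1,\dots,\mathbb P_p$ from below by $3/4-\log2/\log p\ge1/2$.

(ii) We use the second moment method of nonparametric testing (Ingster and Suslina 2003), with a stationary prior. On the torus $[0,1)^s$, draw a Poisson process of intensity $h^{-s}$. Let $\mathcal Z$ consist of those points that have no other point within distance $2h$. For small $h$, its intensity is $\rho_0h^{-s}$, where $\rho_0>0$ depends only on $s$.

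Fix a nonzero smooth function $0\le\varphi\le1$ supported in the unit ball. Let $\sigma(\mathbf z)$ be the sign of $\sum_{j\le s}(z_j-1/2)$. With $\mathcal A=\{1,\dots,s\}$, define

$$u(\mathbf x)=\frac\pi L+\sum_{\mathbf z\in\mathcal Z}\sigma(\mathbf z)\,\varphi\{(\mathbf x_{\mathcal A}-\mathbf z)/h\},$$

taking differences on the torus. The bumps are disjoint, and $u(\mathbf x)$ depends only on the Poisson points within $3h$ of $\mathbf x_{\mathcal A}$.

Partition the torus into equal cubes of side between $6h$ and $12h$, with an even number along each axis. Divide the cubes into $2^s$ classes by the parities of their indices. Within a class, the restrictions of $(\mathcal Z,u)$ to different cubes are independent.

We first check (A8). Bumps meeting the boundary of the unit cube have total volume $O(h)$. Hence

$$\mathrm{Cov}(X_j,f_L)=h^s\sum_{\mathbf z\in\mathcal Z}(z_j-1/2)\{\mu_0+\sigma(\mathbf z)\mu_1\}+O(ah),$$

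where $|\mu_0|\le Ca$ and $\mu_1=-a\sin(\pi/L)\int\sin\varphi$. The first term on the right has variance $O(a^2h^s)$. Its mean is $\rho_0\mu_1\int(z_j-1/2)\sigma(\mathbf z)\,d\mathbf z$, and the integral is a positive constant by symmetry. So for small $\delta$, (A8) holds for all $j\le s$ with prior probability at least $7/8$.

Now $\cos Lu$ does not depend on the signs $\sigma(\mathbf z)$. The pooled density $r_{\mathcal Z}(y\mid\mathbf x)=r\{y\mid u(\mathbf x)\}$ is therefore stationary in $\mathbf x_{\mathcal A}$, and its prior mean $\bar r(y)$ does not depend on $\mathbf x$. As the null model, take all $f_w=0$ and all error densities equal to $\bar r$. It has $\mathcal A=\varnothing$, belongs to both classes, and satisfies Condition 2.2.

For an independent copy $\mathcal Z'$, put

$$\Gamma=\iint\frac{(r_{\mathcal Z}-\bar r)(r_{\mathcal Z'}-\bar r)}{\bar r}\,dy\,d\mathbf x.$$

Each of the $O(h^{-s})$ cubes contributes a term with mean zero and modulus at most $Ca^{2\nu}h^s$. Apply Hölder's inequality across the $2^s$ classes, and Hoeffding's lemma within each. The chi-squared divergence between the prior mixture and the null, for $n$ observations, then satisfies

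$$1+\chi^2=\mathrm E(1+\Gamma)^n\le\mathrm Ee^{n\Gamma}\le\exp(Cn^2a^{4\nu}h^s).$$

If $n\le c\delta^{-\nu-s/(4\beta)}$ with $c$ small, their total variation distance is at most $1/8$. The two error probabilities of any test therefore sum to at least $7/8$. However, a selector with error probability at most $1/4$ would give the test $I(\hat{\mathcal A}\ne\varnothing)$, whose errors sum to at most $1/4+1/4+1/8=5/8$. This is a contradiction. ■

**Proof of Corollary 3.1:** The assumption $\log p\ge n^{s/(2\beta+s)}$ is equivalent to $(n/\log p)^{s/(2\beta)}\le\log p$. Hence Theorem 3.2 applies once $\gamma\ge C\log p/n$, and Proposition 2.1 applies once $\delta\ge C\log p/n$. The lower bounds follow from Theorem 3.3(i), with all observations unlabelled or all labelled. ■
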